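\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{condition}[theorem]{Condition}
\numberwithin{equation}{section}

\def\proof{\noindent{\it Proof.~~}}
\def\qed{\hfill$\Box$\medskip}
\def\T{\mathbf{T}}\def\Av{\mathbf{S}}\def\E{\mathbf{E}}\def\PP{\mathbf{P}}
\def\eps{\varepsilon}\def\re{\operatorname{Re}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\Large\bf Exact Rate of the Minimum Distance Estimator}
\smallskip
\centerline{\Large\bf for the Jump-Diffusion CIR Model}

\bigskip

{\narrower

\noindent\textit{Abstract:} The L\'evy density of a jump-diffusion CIR process observed at integer times can be estimated by fitting an empirical conditional Laplace exponent under bounds on the variation. We ask how large the error of this estimator is at a fixed density. For bounded jumps its exact order is $\log\log n/\log n$, for every weight function, and not $n^{-1/2}$ as has been claimed. We give explicit upper and lower constants, and the exact constant under a monotonicity constraint. The constants have a phase transition in the range of the weight. The points where the estimator crosses the true density follow the arcsine law. For unbounded jumps with an exponential moment the error is still logarithmic.

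\par}

\section{Introduction and main results}

Let $b,\beta,c>0$. Adding positive jumps to the interest rate model of Cox et al. (1985) gives the \textit{jump-diffusion CIR model}
\begin{equation}
dX(t)=b(\beta-X(t))dt+\sqrt{2cX(t)}\,dB(t)+\int_0^\infty z\,\mathcal N(dt,dz).
\end{equation}
Here $B$ is a Brownian motion and $\mathcal N$ is an independent Poisson random measure with intensity $k(z)\,dz\,dt$. Put $\rho=e^{-b}$, $a=c(1-\rho)/b$, $\nu=b\beta/c$ and
$$
v_t(\lambda)=\frac{be^{-bt}\lambda}{b+c\lambda(1-e^{-bt})},\qquad v(\lambda)=v_1(\lambda)=\frac{\rho\lambda}{1+a\lambda}.
$$
Let $\mu(dz)=(1\wedge z)dz$. For $f\in L^1(\mu)$ define
$$
\psi_f(\lambda)=\int_0^\infty(1-e^{-\lambda z})f(z)dz,\qquad \T f(\lambda)=\int_0^1\psi_f(v_s(\lambda))ds.
$$
We take $X$ stationary and write $X_j=X(j)$. Since $X$ is a branching process with immigration (Li, 2011, Chapter~3),
\begin{align}
\E[e^{-\lambda X_1}|X_0]&=(1+a\lambda)^{-\nu}\exp\{-X_0v(\lambda)-\T k(\lambda)\},\label{trans}\\
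\E[e^{-\lambda X_0}]&=(1+c\lambda/b)^{-\nu}\exp\Big\{-\int_0^\infty\psi_k(v_s(\lambda))ds\Big\}.\label{stat}
\end{align}

For known $(b,\beta,c)$, Xu (2013) used (\ref{trans}) to estimate $k$ from $X_0,\dots,X_n$. Set
$$
L_n(\lambda)=\frac{(1+a\lambda)^\nu}{n}\sum_{j=1}^ne^{-\lambda X_j+v(\lambda)X_{j-1}},\qquad g_n=-\log L_n .
$$
Call the intervals $[i,i+1]$ and $[\frac1{i+1},\frac1i]$, $i\ge1$, \textit{cells}. Given $R>0$ and an envelope $\bar k\in L^1(\mu)$, let
$$
K=\{f:\ 0\le f\le\bar k\mbox{ on }(0,\infty),\ V_I(f)\le R\mbox{ for every cell }I\},
$$
where $V_I$ is the total variation on $I$. Let $K^\downarrow$ consist of the nonincreasing members of $K$, and let $\mathcal K$ be either $K$ or $K^\downarrow$. Let $w\ge0$ be a bounded function on $[0,\infty)$ with compact support and positive integral. The estimator is
\begin{equation}\label{est}
\hat k_n=\arg\min_{f\in\mathcal K}\int_0^\infty|g_n(\lambda)-\T f(\lambda)|^2w(\lambda)d\lambda .
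\end{equation}
Xu minimizes over the right-continuous members of $K$. Under Condition~\ref{cond} below they are dense in $K$, so that minimizer, when it exists, is (\ref{est}).

Xu (2013) obtains the consistency of $\hat k_n$ in $L^1(\mu)$. Theorem~1.3 of that paper also asserts that $\E\mu(|\hat k_n-k|)=O(n^{-1/2})$. Its proof applies the bounded inverse theorem to $\T$ on a compact convex set, where that theorem is not available. So we ask: \textit{at a given smooth density $k$, how large is the error of $\hat k_n$, and what does it look like?}

Earlier work does not answer this. Jongbloed et al. (2005) proved the consistency of a similar estimator for L\'evy-driven Ornstein--Uhlenbeck processes. Neumann and Reiss (2009) and Belomestny (2011) obtained minimax rates for L\'evy processes and for affine models, with estimators that use unbounded ranges of Fourier frequencies. The order $\log\log n/\log n$ is known as a worst-case rate of moment methods for Gaussian mixtures; see Wu and Yang (2020). Worst-case bounds, however, do not exclude fast convergence at a fixed $k$. Closest in method is Polyanskiy and Wu (2020). Following Lindsay (1983), they counted the zeros of an analytic gradient function and showed that the maximum likelihood estimator of a subgaussian mixing law in a Gaussian mixture has $O(\log n)$ atoms; see also Han et al. (2026). We borrow the idea of counting such zeros. To reach the constant in the error we need their number to first order and their limit distribution. This in turn requires a sharp \textit{lower} bound for the noise in $g_n$, whose summands are dependent and may have infinite variance.

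The following condition is in force throughout.

\begin{condition}\label{cond}
For some $A\in(0,\infty]$ the envelope $\bar k$ is continuous on $(0,A)$ and vanishes on $[A,\infty)$, and $\int e^{\tau z}\bar k(z)\mu(dz)<\infty$ for some $\tau>0$. The density $k$ belongs to $\mathcal K$. On $(0,A)$ it is continuously differentiable, $0<k<\bar k$, and the zeros of $k'$ are isolated.
\end{condition}

Let $\theta$ be the largest point in the support of $w(\lambda)d\lambda$. By the concavity of $v$, the quantity $pv(\lambda)-v(p\lambda)$ increases in $\lambda\ge0$ and in $p\ge1$. Let $p_\theta>1$ be the unique root of
\begin{equation}\label{ptheta}
pv(\theta)-v(p\theta)=b/c,
\end{equation}
and put
$$
\gamma=1-\frac1{p_\theta\wedge2},\qquad N=N_n=\gamma\,\frac{\log n}{\log\log n}.
$$
When $A<\infty$, let $\omega(dz)=dz/(\pi\sqrt{z(A-z)})$ be the arcsine law on $(0,A)$. Let $h(z)=\frac\pi2(1\wedge z)\sqrt{z(A-z)}$, and extend $h$ and $k'$ by zero to $[A,\infty)$. Define
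$$
\Gamma_-=\int_0^Ah(z)|k'(z)|dz,\qquad
\Gamma_+=\Gamma_-+\sum_{{\rm cells}\ I}\Big(R-\int_I|k'(z)|dz\Big)\max_Ih .
$$
Since $h(z)=O(z^{3/2})$ at zero, $0<\Gamma_-\le\Gamma_+<\infty$.

\begin{theorem}\label{rate}
Suppose $A<\infty$. For every $\eps>0$,
$$
\PP\big\{\Gamma_--\eps\le N_n\,\mu(|\hat k_n-k|)\le\Gamma_++\eps\big\}\to1 .
$$
If $\mathcal K=K^\downarrow$, or if $\Gamma_+=\Gamma_-$, then in probability
\begin{equation}\label{exact}
\frac{\log n}{\log\log n}\,\mu(|\hat k_n-k|)\longrightarrow\frac{\pi}{2\gamma}\int_0^A\sqrt{z(A-z)}\,|k'(z)|\,\mu(dz).
\end{equation}
\end{theorem}

Let $S_n(J)$ be the number of sign changes of $\hat k_n-k$ in an interval $J$. This is the least number of points that cut $J$ into intervals on each of which $\hat k_n-k$ is a.e.\ nonnegative or a.e.\ nonpositive.

\begin{theorem}\label{arcsine}
Suppose $A<\infty$. For every compact interval $J\subset(0,A)$ we have $S_n(J)/N_n\to\omega(J)$ in probability.
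\end{theorem}

\begin{theorem}\label{unb}
Suppose $A=\infty$. There is a constant $C$ such that, with probability tending to one,
$$
\frac1{C\log n}\le\mu(|\hat k_n-k|)\le\frac{C(\log\log n)^{5/2}}{\sqrt{\log n}} .
$$
\end{theorem}

\begin{remark}\rm
(i) The weight enters the constants only through $\theta$. If $b\ge\log2$, then $\gamma=1/2$ for all weights. If $b<\log2$, then $\gamma=1/2$ exactly when $2v(\theta)-v(2\theta)\le b/c$. Beyond this point $\gamma$ decreases, with limit $1-e^{-b}$ as $\theta\to\infty$. So using more of the Laplace transform can only increase the limit in (\ref{exact}).

(ii) Take $b>\log2$, $A=R=1$, $\bar k=2$ and $k(z)=1-z$ on $(0,1)$. The hypotheses of Theorem~1.3 in Xu (2013) hold, and Theorem~\ref{rate} shows that its conclusion fails. For $A=1$, $\bar k(z)=R/z$ and $k(z)=R(1/z-1)$ we have $\Gamma_+=\Gamma_-$, and the limit in (\ref{exact}) is $\pi^2R/(4\gamma)$ for both classes.

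(iii) The lower bounds concern the estimator (\ref{est}) and are not minimax bounds. We do not decide whether a limit exists when $\mathcal K=K$ and $\Gamma_-<\Gamma_+$, nor do we find the exact order when $A=\infty$.
\end{remark}

Section~2 shows that the shape of $\hat k_n$ is governed by the zeros of an entire function. Section~3 bounds the noise from both sides. Theorems~\ref{rate} and \ref{arcsine} are proved in Section~4, and Theorem~\ref{unb} in Section~5.

\medskip
{\bf Notation:} We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_w$ for the inner product and norm of $L^2(w)$, $\|\cdot\|_J$ for the supremum norm on $J$, and $|J|$ for Lebesgue measure. ``Whp'' means with probability tending to one. Constants $C$ may change from line to line and depend neither on $n$ nor on degrees of polynomials. Finally,
$$
u_n=\hat k_n-k,\qquad G_n=g_n-\T k,\qquad r_n=g_n-\T\hat k_n=G_n-\T u_n .
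$$

\section{Existence and shape of the estimator}

We begin with classical facts on polynomials; see Borwein and Erd\'elyi (1995) and DeVore and Lorentz (1993).

\begin{lemma}\label{poly}
Let $J$ be a compact interval, $\mathfrak g$ the Green function of $\mathbb C\setminus J$ with pole at infinity (zero on $J$), and $P$ a polynomial of degree at most $m$, where $m\ge1$.

{\rm(a)} $|P|\le e^{m\mathfrak g}\|P\|_J$ on $\mathbb C$. Hence the coefficients of $P$ are bounded by $C^m\|P\|_J$.

{\rm(b) (Remez)} If $S\subset J$ and $|S|\ge(1-s)|J|$ with $0<s<1$, then $\|P\|_J\le\big(\frac{1+\sqrt s}{1-\sqrt s}\big)^m\sup_S|P|$. Hence, for each $\delta>0$, we have $|P|\ge C_\delta^{-m}\|P\|_J$ on $J$ outside a set of measure $\delta$.

{\rm(c) (Bernstein)} A function analytic and bounded by $1$ on $\{\mathfrak g<t\}$ is within $C_te^{-tm}$, uniformly on $J$, of a polynomial of degree at most $m$.
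\end{lemma}

Let $\phi(\lambda)=b\lambda+c\lambda^2$ and $\Av\psi=\int_0^1\psi\circ v_s\,ds$, so that $\T f=\Av\psi_f$. We have $\phi\,\partial_\lambda v_s=\phi\circ v_s=-\partial_sv_s$. Thus, if $q=\Av\psi$ and $\psi(0)=0$, then
\begin{equation}\label{inv}
\phi q'=\psi-\psi\circ v,\qquad \psi=\sum_{i\ge0}(\phi q')\circ v_i .
\end{equation}
By analyticity and (\ref{inv}), the bounded operator $\T:L^1(\mu)\to L^2(w)$ is injective. By Helly's theorem and dominated convergence, the convex set $\mathcal K$ is compact in $L^1(\mu)$. So, as in Xu (2013), $\hat k_n$ exists, is unique a.e., and depends continuously on $g_n$. We fix a version in $\mathcal K$. Every $f\in K$ satisfies
\begin{equation}\label{apriori}
f(z)\le C(z+1/z).
\end{equation}

Put $e_j=\int_0^1v_s^j\,ds$, so that $0\le e_j\le\theta^j$ on $[0,\theta]$. Define the entire function
\begin{equation}\label{F}
F_n(z)=\Big\langle r_n,\int_0^1(1-e^{-zv_s})ds\Big\rangle=\sum_{j\ge1}\frac{(-1)^{j-1}}{j!}\langle r_n,e_j\rangle z^j .
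\end{equation}
The first-order condition for (\ref{est}) is
\begin{equation}\label{opt}
\int_0^\infty F_n(f-\hat k_n)dz=\langle r_n,\T(f-\hat k_n)\rangle\le0,\qquad f\in\mathcal K .
\end{equation}
Taking $f=k$ gives
\begin{equation}\label{pyth}
\|r_n\|_w^2+\|\T u_n\|_w^2\le\|G_n\|_w^2 .
\end{equation}
Let $E_m$ be the span of $e_1,\dots,e_m$. For $q=\sum_{j\le m}\alpha_je_j$ write $|q|_*=\max_j|\alpha_j|$.

\begin{lemma}\label{span}
Let $0\ne q\in E_m$. Then $q$ has at most $2m$ zeros in $[0,\theta]$. For each $\delta>0$ we have $|q|\ge C_\delta^{-m}|q|_*$ on $[0,\theta]$ outside a set of measure $\delta$. Consequently
$$
C^{-m}|q|_*\le\|q\|_w\le C^m|q|_* .
$$
\end{lemma}

\proof We have $q=\Av P$ with $P(\lambda)=\sum\alpha_j\lambda^j$. By the first identity in (\ref{inv}), $\tilde P=(b+c\lambda)(1+a\lambda)^mq'$ is a polynomial of degree at most $2m-1$. The second identity and $v_i(\lambda)\le\rho^i\lambda$ give $\|P\|_{[0,\theta]}\le C\|q'\|_{[0,\theta]}$. Hence $\|\tilde P\|_{[0,\theta]}\ge C^{-m}|q|_*$, and Rolle's theorem gives the first claim.

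By Lemma~\ref{poly}(b), $|\tilde P|\ge C_\delta^{-m}|q|_*$ on a union of at most $4m$ intervals whose complement has measure at most $\delta/2$. On each of them $q$ is monotone and $|q'|\ge\sigma:=(CC_\delta)^{-m}|q|_*$. The part of these intervals where $|q|<\sigma\delta/(16m)$ has measure at most $\delta/2$. This proves the second claim. For the last one take $\delta$ with $\delta\sup w<\frac12\int w$. \qed

Call a compact interval $J\subset(0,A)$ \textit{regular} if it lies in a cell, $k$ is strictly monotone on $J$, and $\max_Jk<y_J:=\min_J\bar k$. Every compact interval in $(0,A)$ can be divided into finitely many arbitrarily short regular intervals. Let $Z_n(J)$ be the number of zeros of $F_n$ in $J$.

\begin{lemma}\label{shape}
Suppose $F_n\not\equiv0$. Let $J$ be regular and $\kappa_J=\min_J|k'|$. Then $\hat k_n\wedge y_J$ agrees a.e.\ on $J$ with a step function that jumps only at zeros of $F_n$. Moreover, $S_n(J)\le Z_n(J)+2$, and for all $t>0$,
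\begin{equation}\label{saw}
\kappa_J\big|\{z\in J:|u_n(z)|\le t\}\big|\le(Z_n(J)+3)t,\qquad
\int_J|u_n|dz\ge\frac{\kappa_J|J|^2}{2(Z_n(J)+3)} .
\end{equation}
\end{lemma}

\proof Cut $J$ at the sign changes of $F_n$, and let $[x,x']$ be one of the pieces.

Suppose $F_n\ge0$ there. Put $y=y_J\wedge\sup_{[x,x']}\hat k_n$. Let $f=\hat k_n\vee y$ on $(x,x')$ and $f=\hat k_n$ elsewhere. Then $f\vee y=\hat k_n\vee y$, and
$$
V_{[x,x']}(f\wedge y)=(y-\hat k_n(x))^++(y-\hat k_n(x'))^+\le V_{[x,x']}(\hat k_n\wedge y).
$$
Since $V(f)=V(f\vee y)+V(f\wedge y)$, the variation has not increased. Also $f\le\bar k$, and $f$ is nonincreasing if $\hat k_n$ is. Thus $f\in\mathcal K$, and (\ref{opt}) forces $f=\hat k_n$ a.e. Hence $\hat k_n\wedge y_J=y$ a.e.\ on the piece.

If $F_n\le0$ on the piece, replace $\hat k_n$ on $(x,x')$ by $\inf_{[x,x']}\hat k_n$. This again gives a member of $\mathcal K$, so $\hat k_n$ equals this infimum a.e.\ on the piece.

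Adjacent pieces share an endpoint. So the step function can jump up only where $F_n$ passes from negative to positive, and down only at the other sign changes. It therefore has at most $(Z_n(J)+1)/2$ jumps in the direction in which $k$ moves. These cut $J$ into at most $(Z_n(J)+3)/2$ intervals. On each of them $\tilde u=\hat k_n\wedge y_J-k$ is strictly monotone, with difference quotients at least $\kappa_J$ in absolute value. Now $u_n$ has the sign of $\tilde u$, and $|u_n|\ge|\tilde u|$. This gives the bound on $S_n(J)$ and the first inequality in (\ref{saw}). The second follows by integrating $|\{z\in J:|u_n|>t\}|$ over $t$. \qed

\section{Two-sided bounds for the noise}

Let $\Lambda(\lambda)=(1+a\lambda)^\nu e^{\T k(\lambda)}$. Then $G_n=-\log(1+\zeta_n)$, where
$$
\zeta_n(\lambda)=\frac1n\sum_{j=1}^n\big(\Lambda(\lambda)e^{-\lambda X_j+v(\lambda)X_{j-1}}-1\big).
$$

\begin{lemma}\label{upper}
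If $p\in(1,2]$ is close enough to $1$, then $\E\sup_D|\zeta_n|\le Cn^{1/p-1}$ for some complex neighbourhood $D$ of $[0,\theta]$. If $A<\infty$, this holds for every $p\in(1,2]$ with $p<p_\theta$.
\end{lemma}

\proof For $0<t<b/c$ we have $|v_s(-t)|\le t\wedge C_te^{-bs}$. Continuing (\ref{stat}) analytically, we get $\E e^{tX_0}<\infty$ for $t<\tau\wedge(b/c)$. If $A<\infty$, then $\tau$ is arbitrary. In both cases of the lemma, $\E e^{tX_0}<\infty$ for some $t>pv(\theta)-v(p\theta)$.

For complex $\lambda$ near $[0,\theta]$, (\ref{trans}) shows that the summands of $\zeta_n(\lambda)$ are martingale differences. Their $p$th absolute moments are at most
$$
C+C\,\E\exp\{X_0(p\re v(\lambda)-v(p\re\lambda))\}\le C .
$$
For real martingale differences and $1\le p\le2$ one has $\E|\sum\xi_j|^p\le2\sum\E|\xi_j|^p$ (von Bahr and Esseen, 1965). Thus $\E|\zeta_n(\lambda)|\le Cn^{1/p-1}$. Cauchy's formula gives the supremum over a smaller neighbourhood. \qed

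For the lower bound put
$$
H(x,y)=\frac{bx}c+\frac{(\sqrt y-\sqrt{\rho x})^2}a,\qquad x,y\ge0,
$$
and note that $H(\rho x,x)=bx/c$. For a function of two variables write
$$
\Delta Y(s,t)=Y(s+1,t)-Y(s,t)-Y(s+1,t+1)+Y(s,t+1).
$$

\begin{lemma}\label{anti}
Fix $x,y\ge0$ with $H=H(x,y)<1$, and put $x_n=1+x\log n$, $y_n=1+y\log n$. Let $Y_n$ be real Borel functions, $\sigma_n>0$, and $l_n=o(\log n)$ nonnegative integers. Suppose that
$$
\max_{i=0,\dots,l_n}|\Delta Y_n(s,t+i)|>2\sigma_n\quad\mbox{for all }(s,t)\in[x_n,x_n+1]\times[y_n,y_n+1].
$$
Then for every $\eps>0$,
$$
\sup_{r\in\mathbb R}\PP\Big\{\Big|\sum_{j=1}^nY_n(X_{j-1},X_j)-r\Big|\le\sigma_nn^{(1-H)/2-\eps}\Big\}\to0 .
$$
\end{lemma}

\proof We may assume $\eps<(1-H)/2$. As in Jin et al. (2015), we bound densities from below by a convolution. By (\ref{trans}), the law of $X_1$ given $X_0=s$ is the convolution of the CIR density
$$
t\mapsto\frac1a\Big(\frac t{\rho s}\Big)^{(\nu-1)/2}e^{-(\rho s+t)/a}I_{\nu-1}\Big(\frac{2\sqrt{\rho st}}a\Big)
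$$
with a law on $[0,\infty)$ whose Laplace exponent is $\T k(\lambda)=o(\lambda)$. Such a law charges $[0,1/2]$. Likewise, by (\ref{stat}), the law of $X_0$ is a gamma law with rate $b/c$ convolved with a law charging $[0,1/2]$. The Bessel function satisfies $I_{\nu-1}(z)\ge C^{-1}z^{-1/2}e^z$ for $z$ bounded away from zero. Hence, for $s,t\ge1$, the transition density and the stationary density are at least
$$
C^{-1}(st)^{-C}e^{-(\sqrt t-\sqrt{\rho s})^2/a-C\sqrt s}\quad\mbox{and}\quad C^{-1}s^{-1}e^{-bs/c}.
$$

Let $\Pi_n=[x_n,x_n+2]\times[y_n,y_n+l_n+2]$, and let $B_n$ be the unit square with lower left corner $(1+\rho x\log n,1+\rho y\log n)$. Where $(X_0,X_3)\in B_n$ and $(X_1,X_2)\in\Pi_n$, the density of $(X_0,\dots,X_3)$ is at least
$$
n^{-H(\rho x,x)-(\sqrt y-\sqrt{\rho x})^2/a-o(1)}=n^{-H-o(1)}\ge n^{-H-\eps}
$$
for large $n$. Let $\pi_n$ be $n^{-H-\eps}1_{B_n}$ divided by the density of $(X_0,X_3)$. Given $(X_0,X_3)$, the density of $(X_1,X_2)$ is then at least $\pi_n(X_0,X_3)$ on $\Pi_n$. Also $\pi_n\le1$ and $\E\pi_n(X_0,X_3)=n^{-H-\eps}$.

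Condition on $X_0,X_3,X_6,\dots$. The blocks
$$
\Sigma_j=\sum_{i=1}^3Y_n(X_{3j+i-1},X_{3j+i}),\qquad0\le j<\lfloor n/3\rfloor,
$$
and the remainder of the sum are conditionally independent. As a function of $(X_{3j+1},X_{3j+2})$, the block $\Sigma_j$ has mixed difference $\Delta Y_n$, because its first and last terms each depend on one variable only. Fix an interval of length $\sigma_n$. By the hypothesis, each point of $[x_n,x_n+1]\times[y_n,y_n+1]$ has an integer translate in $\Pi_n$ at which $\Sigma_j$ falls outside this interval. So this happens on a subset of $\Pi_n$ of area at least one.

Let $Q(\xi)$ be the supremum, over intervals of length $\sigma_n$, of the conditional probability that $\xi$ lies in the interval. We have shown that $1-Q(\Sigma_j)\ge\pi_n(X_{3j},X_{3j+3})$. The Kolmogorov--Rogozin inequality for independent summands (Rogozin, 1961) gives
$$
Q\Big(\sum_j\Sigma_j\Big)\le C\Big(\sum_j(1-Q(\Sigma_j))\Big)^{-1/2}\le C\Theta_n^{-1/2},\qquad\Theta_n=\sum_j\pi_n(X_{3j},X_{3j+3}).
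$$
Adding the remainder does not increase $Q$.

It remains to bound $\Theta_n$. The law of $X(t)$ started at $s$ is the law started at $0$ convolved with a law having mass $e^{-sv_t(\infty)}$ at zero. So for $t\ge1$ the two are within $Cs\rho^t$ in total variation; compare Li and Ma (2015). Since $\E X_0<\infty$, terms of $\Theta_n$ at lag $i$ have covariance at most $n^{-H-\eps}\wedge C\rho^i$. Thus ${\rm Var}\,\Theta_n\le Cn^{1-H-\eps}\log n$, and $\Theta_n\ge n^{1-H-\eps}/4$ whp. Covering the interval in the statement by intervals of length $\sigma_n$, we bound its probability by $o(1)+Cn^{-\eps/2}$. \qed

\begin{lemma}\label{noise}
Suppose $A<\infty$. Let $m=m_n=o(\log n)$, and let $q\in E_m$ be nonrandom, depending on $n$, with $\|q\|_w=1$. Then for every $\eps>0$, whp
$$
n^{-\gamma-\eps}\le|\langle G_n,q\rangle|\le\|G_n\|_w\le n^{-\gamma+\eps}.
$$
\end{lemma}

\proof Lemma~\ref{upper} gives the upper bound. It also gives $\|G_n+\zeta_n\|_w\le n^{-3\gamma/2}$ whp, so it suffices to bound $|\langle\zeta_n,q\rangle|$ from below. Up to a nonrandom term, $n\langle\zeta_n,q\rangle$ equals $\sum_jY_n(X_{j-1},X_j)$, where
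$$
Y_n(s,t)=\int_0^\theta\Lambda(\lambda)e^{v(\lambda)s-\lambda t}q(\lambda)w(\lambda)d\lambda .
$$
Let $\lambda_1,\dots,\lambda_l$ be the sign changes of $q$ in $(0,\theta)$, so that $l\le2m$. Write $P(\xi)=\prod_i(\xi-e^{-\lambda_i})=\sum_iP_i\xi^i$. Then $\sum|P_i|\le4^m$, and
$$
\sum_{i=0}^lP_i\,\Delta Y_n(s,t+i)=\int_0^\theta\Lambda(\lambda)(e^{v(\lambda)}-1)(1-e^{-\lambda})e^{v(\lambda)s-\lambda t}P(e^{-\lambda})q(\lambda)w(\lambda)d\lambda .
$$
The integrand does not change sign. Fix $0<\delta<\theta$. The interval $[\theta-\delta,\theta]$ has positive $w$-mass, and $|P(e^{-\lambda})|\ge e^{-\theta l}\prod_i|\lambda-\lambda_i|$. By Lemmas~\ref{poly} and \ref{span}, $|P(e^{-\lambda})q(\lambda)|\ge C_\delta^{-m}=n^{-o(1)}$ on a subset carrying half of that mass. Hence Lemma~\ref{anti} applies for large $n$ with $\sigma_n=n^{v(\theta-\delta)x-\theta y-\delta}$. As $\delta$ is arbitrary, whenever $H(x,y)<1$ we have whp
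$$
|\langle\zeta_n,q\rangle|\ge n^{v(\theta)x-\theta y+(1-H(x,y))/2-1-\eps/2}.
$$

If $p_\theta\ge2$, take $x=y=0$. Otherwise put $p=p_\theta$ and $y=\rho x/(1+ap\theta)^2$. Then $(\sqrt y-\sqrt{\rho x})^2/a=xv(p\theta)-p\theta y$, so (\ref{ptheta}) gives $H(x,y)=p(v(\theta)x-\theta y)$. Now choose $x$ so that $H(x,y)$ is close to $1$. \qed

\section{Exact rate and crossing points}

In this section $A<\infty$ and $\|\cdot\|=\|\cdot\|_{[0,A]}$. Let $q_1,q_2,\dots$ be obtained by orthonormalizing $e_1,e_2,\dots$ in $L^2(w)$. Note that $N\log N\sim\gamma\log n$. By Lemma~\ref{noise}, every subsequence has a further subsequence along which, almost surely,
\begin{equation}\label{good}
\|G_n\|_w=N^{-(1+o(1))N},\qquad|\langle G_n,q_{\lceil(1+\delta)N\rceil}\rangle|=N^{-(1+o(1))N}
\end{equation}
for all rational $\delta>0$. It is therefore enough to prove the corresponding deterministic limits along any sequence satisfying (\ref{good}). We fix such a sequence, drop the index $n$ from $u,r,F,\hat k,Z,S$, and take all numbers $\delta$ rational.

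\begin{lemma}\label{degree}
For $0<\delta\le1$ and large $n$ the following hold.

{\rm(a)} $|\int Pu\,dz|\le N^{-\delta N/2}\|P\|$ for every polynomial $P$ of degree at most $(1-\delta)N$ with $P(0)=0$.

{\rm(b)} $F\not\equiv0$, and the Taylor polynomial $F^\delta$ of $F$ of degree $\lfloor(1+\delta)N\rfloor$ satisfies $|F-F^\delta|\le N^{-\delta N/3}\|F\|$ on any fixed disc.
\end{lemma}

\proof Let $M_j=\int z^ju\,dz$ for $j\ge1$. Then $|M_j|\le C^j$ and
$$
\T u=\sum_{j\ge1}\frac{(-1)^{j-1}}{j!}M_je_j .
$$
The terms with $j\ge m$ have total norm at most $C^m/m!$. Truncating at $\lfloor N\rfloor$ and using (\ref{pyth}), (\ref{good}) and Lemma~\ref{span}, we get $|M_j|\le j!\,N^{-(1+o(1))N}$ uniformly in $j\le N$. For $j\le(1-\delta)N$ this is at most $N^{-(\delta+o(1))N}$. Now (a) follows from Lemma~\ref{poly}(a).

Next let $m=\lceil(1+\delta/2)N\rceil$. Since $q_m\perp E_{m-1}$, we have $|\langle\T u,q_m\rangle|\le C^m/m!$, which is negligible beside $|\langle G_n,q_m\rangle|$. Hence $|\langle r,q_m\rangle|=N^{-(1+o(1))N}$. As $|q_m|_*\le C^m$, some $j\le m$ has $|\langle r,e_j\rangle|\ge N^{-(1+o(1))N}$. By (\ref{F}) and Lemma~\ref{poly}(a),
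$$
\|F^\delta\|\ge N^{-(2+\delta/2+o(1))N}.
$$
On a fixed disc, (\ref{F}) and (\ref{pyth}) give $|F-F^\delta|\le N^{-(2+\delta+o(1))N}$. This proves (b). \qed

The next proof follows the pattern of Jentzsch--Szeg\H o theorems on zeros of extremal polynomials; see Blatt et al. (1988). Here (\ref{opt}) supplies the extremality.

\begin{lemma}\label{zeros}
For every compact interval $J\subset(0,A)$ we have $\limsup Z(J)/N\le\omega(J)$.
\end{lemma}

\proof Let $\mathfrak g$ be the Green function for $[0,A]$, whose Riesz measure is $\omega$. Put $\Phi_n=N^{-1}\log(|F|/\|F\|)$. These functions are subharmonic and $\max_{[0,A]}\Phi_n=0$. By Lemmas~\ref{degree}(b) and \ref{poly}(a), $\Phi_n\le\mathfrak g+o(1)$ locally uniformly. In particular $\|F'\|\le e^{o(N)}\|F\|$, by Cauchy's estimate.

By Theorem~4.1.9 in H\"ormander (1990), each subsequence has a further subsequence converging in $L^1_{\rm loc}(\mathbb C)$ to a subharmonic $\Phi\le\mathfrak g$, with $\limsup\max_L\Phi_n\le\max_L\Phi$ for compact sets $L$. We claim that $\Phi=\mathfrak g$ a.e. Taking Laplacians then shows that $N^{-1}$ times the zero counting measure of $F$ tends vaguely to $\omega$, which proves the lemma.

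Suppose the claim fails. By the maximum principle $\Phi<\mathfrak g$ off $[0,A]$. So for some $\delta\in(0,1/2)$ and large $n$ we have $|F|\le e^{(1-2\delta)N}\|F\|$ on the ellipse $\{\mathfrak g=1\}$. Apply Lemma~\ref{poly}(c) to $F(z)/z$. We obtain a polynomial $P$ of degree at most $(1-\delta)N$ with
$$
|F(z)-P(z)|\le Cze^{-\delta N}\|F\|,\qquad0\le z\le A .
$$
By (\ref{apriori}) and Lemma~\ref{degree}(a), $\int Fu\,dz\le Ce^{-\delta N}\|F\|$.

Let $x\in(0,A)$ be interior to a cell, with $k'(x)\ne0$. Fix a $C^1$ probability density $\varphi_0$ supported in $[-1,1]$, and put $\varphi(z)=s\varphi_0((z-x)/s)$ with $s=e^{-\delta N/3}$. For a small $\eps_x>0$ and large $n$, the functions $k\pm\eps_x\varphi$ are monotone near $x$ and lie between $0$ and $\bar k$. They have the same variation as $k$, so they belong to $\mathcal K$. Now (\ref{opt}) gives $\eps_x|\int F\varphi\,dz|\le\int Fu\,dz$. Hence, for large $n$,
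$$
|F(x)|\le s^{-2}\Big|\int F\varphi\,dz\Big|+s\|F'\|\le e^{-\delta N/4}\|F\|.
$$
This holds eventually for almost every $x$, and thus outside a subset of $[0,A]$ of measure $o(1)$. Remez's inequality for $F^\delta$ yields $\|F^\delta\|\le e^{-\delta N/4+o(N)}\|F\|$. This contradicts Lemma~\ref{degree}(b). \qed

\noindent\textit{Proof of Theorem~\ref{rate}.} For a regular interval $J$, Lemmas~\ref{shape} and \ref{zeros} give
$$
\liminf N\int_J|u|dz\ge\frac{\kappa_J|J|^2}{2\omega(J)} .
$$
Multiply by $\min_J(1\wedge z)$ and sum over fine partitions of compact intervals exhausting $(0,A)$. This gives $\liminf N\mu(|u|)\ge\Gamma_-$.

For the upper bound we use Favard's kernel on the circle,
$$
\mathcal B_m(t)=\frac1\pi\sum_{j\ge1}\frac{\sin jt}j-\frac1{2m}\sum_{j=1}^{m-1}\cot\Big(\frac{\pi j}{2m}\Big)\sin jt .
$$
It satisfies $\int_{-\pi}^\pi|\mathcal B_m|dt=\pi/(2m)$; see DeVore and Lorentz (1993, Chapter~7). Each fixed Fourier coefficient of $\mathcal B_m$ is $O(m^{-2})$. By the density of trigonometric polynomials,
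\begin{equation}\label{smooth}
m\|\mathcal B_m*f\|_{L^1}\to0\quad\mbox{for each fixed }f\in L^1 .
\end{equation}
If $U$ has bounded variation on the circle and Fourier coefficients $U_j$, then
\begin{equation}\label{fav}
U-\mathcal B_m*dU=\sum_{|j|<m}\frac{\pi j}{2m}\cot\Big(\frac{\pi j}{2m}\Big)U_je^{ijt}.
\end{equation}
The multipliers lie in $[0,1]$, the one for $j=0$ being $1$.

Fix $\delta\in(0,1/2)$ and put $m=\lfloor(1-2\delta)N\rfloor$. Approximating $(1\wedge z)/z$, choose a polynomial $Q$ with $1\wedge z\le Q(z)\le(1+\delta)(1\wedge z)$ on $[0,A]$. Let
$$
W(z)=Q(z)\sqrt{z(A-z)},\qquad z(t)=\frac A2(1-\cos t),\qquad U(t)=(Wu)(z(t)).
$$
Then $\|U\|_{L^1}=2\int Q|u|dz\ge2\mu(|u|)$. Since $\cos jt$ is a polynomial of degree $j$ in $z(t)$, Lemma~\ref{degree}(a) shows that the right side of (\ref{fav}) is $o(1/N)$.

By (\ref{apriori}), $Wu$ tends to zero at $0$ and at $A$. On $(0,A)$,
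$$
d(Wu)=W\,d\hat k+W'u\,dz-Wk'\,dz .
$$
All three measures have bounded mass, because $\sum_I\max_{I\cap[0,A]}W<\infty$ and $|W'u|\le C(z(A-z))^{-1/2}$. The last one is a fixed integrable function, so (\ref{smooth}) applies to it. Therefore
$$
\mu(|u|)\le\frac\pi{2m}\Big(\int W|d\hat k|+\int|W'u|dz\Big)+o(1/N).
$$
In particular $u\to0$ in measure, so $\int|W'u|dz\to0$ by dominated convergence. Since $\frac\pi2W\le(1+\delta)h$ and $\delta$ is arbitrary,
\begin{equation}\label{key}
\limsup N\mu(|u|)\le\limsup\int h\,|d\hat k| .
\end{equation}

If $\mathcal K=K^\downarrow$, then $\int h|d\hat k|=\int h'\hat k\,dz\to\int h'k\,dz=\Gamma_-$, which proves (\ref{exact}) in this case.

In general, assign each one-sided jump of $\hat k$ at a cell endpoint to the cell on that side, and put $h_I=\max_Ih$. The cell $I$ contributes to the integral in (\ref{key}) at most
$$
Rh_I-\int_{I^\circ\cap(0,A)}(h_I-h)|d\hat k| .
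$$
By the lower semicontinuity of variation, the upper limit of this is at most $Rh_I-\int_I(h_I-h)|k'|dz$. As $\sum_IRh_I<\infty$, we may sum over the cells, and the sum is $\Gamma_+$. \qed

\noindent\textit{Proof of Theorem~\ref{arcsine}.} Dividing $J$ into regular intervals, we get from Lemmas~\ref{shape} and \ref{zeros} that
\begin{equation}\label{sup}
\limsup S(J)/N\le\omega(J).
\end{equation}
Fix $\delta\in(0,1/4)$ and put $J_\eps=[\eps,A-\eps]$. We claim that, if $\eps$ is small, then $S(J_\eps)\ge(1-4\delta)N$ for all large $n$.

Otherwise, along a subsequence, let $x_i$ be the sign changes of $u$ in $J_\eps$. Put
$$
P(z)=\pm(z(A-z))^l\prod_i(z-x_i),\qquad l=\lfloor\delta N\rfloor,
$$
with the sign chosen so that $Pu\ge0$ a.e.\ on $J_\eps$. Then $\deg P\le(1-2\delta)N$, $P(0)=0$ and $\|P\|\le C^N$. Fix a regular interval $J_0$ with $\kappa_{J_0}>0$, and take $\eps$ so small that $J_0\subset J_\eps$. By (\ref{saw}) and Lemmas~\ref{zeros} and \ref{poly}, both $|u|\ge1/(CN)$ and $|P|\ge C^{-N}$ hold on half of $J_0$. Using also (\ref{apriori}), we find $C_0$, independent of $\eps$, such that
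$$
\int_{J_\eps}Pu\,dz\ge C_0^{-N},\qquad\int_{(0,A)\setminus J_\eps}|Pu|dz\le C_0^N(A\eps)^{l-1}.
$$
For small $\eps$ this gives $\int Pu\,dz\ge C_0^{-N}/2$, contrary to Lemma~\ref{degree}(a). The claim follows.

Now take $J_\eps\supset J$ and apply (\ref{sup}) to the two remaining parts of $J_\eps$. We obtain $\liminf S(J)/N\ge\omega(J)-4\delta$. Let $\delta\to0$. \qed

\section{Unbounded jumps}

Let $D_\eps$ be the set of complex points at distance less than $\eps$ from $[0,\theta]$. For $\eps\le b/(2c)$ we have $|v_s'|\le1$ and $|v_s|\le Ce^{-bs}$ on $D_\eps$, and so $v_s(D_\eps)\subset D_\eps$. By Condition~\ref{cond} and Lemma~\ref{upper}, we can fix small $\eps,\gamma_0>0$ such that whp $\|G_n\|_w\le n^{-\gamma_0}$ and the functions $\T\hat k_n$, $\T u_n$, $r_n$ are analytic and bounded by a constant on $D_{3\eps}$. They vanish at zero. We work on this event.

Let $q$ be $r_n$ or $\T u_n$. By Chebyshev's inequality, $|q|\le C\|q\|_w$ on a closed subset of $[0,\theta]$ whose measure, and hence capacity, is bounded below. The two-constants theorem gives a nonrandom $\kappa>0$ with
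\begin{equation}\label{two}
\sup_{D_{2\eps}}|q|\le C\|q\|_w^\kappa .
\end{equation}
The series in (\ref{inv}) defines an analytic function $\psi$ on $D_\eps$ with $\psi(0)=0$ and
\begin{equation}\label{psi}
\sup_{D_\eps}|\psi|\le C\sup_{D_{2\eps}}|q|,\qquad\Av\psi=-\int_0^\infty\partial_s(q\circ v_s)ds=q .
\end{equation}

We first show that the data cannot be fitted too well. The reason is that $L_n$ is not close to the Laplace transform of an infinitely divisible law.

\begin{lemma}\label{resid}
There is a constant $B$ such that $\|r_n\|_w\ge n^{-B}$ whp.
\end{lemma}

\proof On the circle $|\lambda|=1/a$, away from the pole of $v$, we have $\re v=\rho/(2a)$. Inside it $\re v$ is smaller. Since $1/a>b/c$, we can fix $\lambda_*$ with
$$
|\lambda_*|<1/a,\qquad\re\lambda_*<-b/c,\qquad\re v(\lambda_*)>0,\qquad e^{-\lambda_*}\notin\mathbb R .
$$
For $Y(s,t)=\re e^{v(\lambda_*)s-\lambda_*t}$ and $s,t\ge0$, these properties give
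$$
\max_{i=0,1}|\Delta Y(s,t+i)|\ge C^{-1}e^{-t\re\lambda_*}.
$$
Choose $y<c/b$ with $-y\re\lambda_*>1$, and let $x=\rho y$. Then $H(x,y)=by/c<1$. By Lemma~\ref{anti}, there is $\sigma>0$ such that whp
\begin{equation}\label{big}
|L_n(\lambda_*)|\ge n^\sigma .
\end{equation}

Also $\max_{j\le n}X_j\le C\log n$ whp, and then $|L_n|\le n^{C_1}$ on $\{|\lambda|<1/a\}$. Expand at zero:
$$
L_n(-t)=\sum_{j\ge0}\ell_jt^j,\qquad-\T\hat k_n(-t)=\sum_{j\ge1}d_jt^j,\qquad e^{-\T\hat k_n(-t)}=\sum_{j\ge0}\hat\ell_jt^j .
$$
Then $|\ell_j|\le n^{C_1}a^j$ and $d_j\le C^j$. Moreover $d_j\ge0$, because $\hat k_n\ge0$ and $-v_s(-t)$ has nonnegative Taylor coefficients. Define $\alpha>0$ by $a|\lambda_*|=e^{-2\alpha}$, and put $m=\lceil2(C_1+1)\alpha^{-1}\log n\rceil$.

Suppose $\|r_n\|_w<n^{-B}$. If $B$ is large, (\ref{two}) and Cauchy's estimate give $|\ell_j-\hat\ell_j|\le a^j$ for $j\le m$. For $1\le j\le m$ let $i=\lfloor m/j\rfloor\ge m/(2j)$. By positivity,
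$$
d_j^{\,i}/i!\le\hat\ell_{ij}\le n^{C_1+1}a^{ij},\qquad\mbox{so}\qquad d_j\le ma^je^{\alpha j}.
$$
Thus $d_j|\lambda_*|^j\le C^j\wedge me^{-\alpha j}$, and $\sum_{j\le m}d_j|\lambda_*|^j=o(m)$ by dominated convergence. Since $\hat\ell_0,\dots,\hat\ell_m$ depend only on $d_1,\dots,d_m$,
$$
|L_n(\lambda_*)|\le\exp\Big\{\sum_{j\le m}d_j|\lambda_*|^j\Big\}+\sum_{j\le m}e^{-2\alpha j}+n^{C_1}\sum_{j>m}e^{-2\alpha j}=n^{o(1)}.
$$
This contradicts (\ref{big}). \qed

\noindent\textit{Proof of Theorem~\ref{unb}.} For the lower bound, apply (\ref{psi}) to $q=r_n$ and approximate $\psi$ by Lemma~\ref{poly}(c), dropping the constant term. The distance in $L^2(w)$ from $r_n$ to $E_m$ is then at most $Ce^{-m/C}$. By Lemma~\ref{resid}, whp this is at most $\|r_n\|_w/2$ for $m=\lceil C_2\log n\rceil$ with $C_2$ large.

Let $\bar r$ be the projection of $r_n$ on $E_m$. Then $\|\bar r\|_w\ge\|r_n\|_w/2$ and $\|\bar r\|_w^2=\langle r_n,\bar r\rangle$. By Lemma~\ref{span}, $|\langle r_n,e_j\rangle|\ge C^{-m}\|r_n\|_w$ for some $j\le m$. Since $m^j\ge j!$, Cauchy's estimate gives a point $z_0$ with
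$$
|z_0|=m,\qquad|F_n(z_0)|\ge C^{-m}\|r_n\|_w>0 .
$$
On the other hand $|F_n(z)|\le C\|r_n\|_we^{\theta|z|}$ for all $z$. By Jensen's formula on $\{|z-z_0|\le4m\}$, the function $F_n$ has at most $Cm$ zeros in $\{|z-z_0|\le2m\}$. So $Z_n(J)\le C\log n$ for a fixed regular $J$ with $\kappa_J>0$. Now (\ref{saw}) gives the lower bound.

For the upper bound, apply (\ref{pyth}), (\ref{two}) and (\ref{psi}) to $q=\T u_n$. They show that $|\psi_{u_n}|\le Cn^{-\gamma_1}$ near zero, where $\gamma_1=\kappa\gamma_0$. Hence $|\int z^ju_ndz|\le n^{-\gamma_1}C^jj!$ for $j\ge1$. Let $U(t)=|t|^3u_n(t^2)$ on $\mathbb R$, so that $\|U\|_{L^1}=\int z|u_n|dz\ge\mu(|u_n|)$. Expanding the cosine, we get
$$
\Big|\int e^{i\xi t}U(t)dt\Big|=\Big|\int_0^\infty z\cos(\xi\sqrt z)u_n(z)dz\Big|\le Cn^{-\gamma_1}e^{C\xi^2}.
$$
Take a Schwartz function $\varphi$ with integral one and Fourier transform supported in $[-1,1]$. Put $\varphi_\Xi(t)=\Xi\varphi(\Xi t)$, where $\Xi$ is a small multiple of $\sqrt{\log n}$. Then $|U*\varphi_\Xi|\le n^{-\gamma_1/2}$ for large $n$.

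Let $U_1=U1_{[-M,M]}$, where $M^2$ is a large multiple of $\log\log n$. The exponential moment of $\bar k$ gives $\|U-U_1\|_{L^1}\le C/\log n$. By (\ref{apriori}) and the bounds on the cells, $U_1$ has total variation at most $CM^5$. Thus $\|U_1-U_1*\varphi_\Xi\|_{L^1}\le CM^5/\Xi$. Altogether,
$$
\|U\|_{L^1}\le\frac{CM^5}\Xi+2Mn^{-\gamma_1/2}+\frac C{\log n}\le\frac{C(\log\log n)^{5/2}}{\sqrt{\log n}} .
$$
\qed

\end{document}
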